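# Kolmogorov Superpositions and the Curse of Dimensionality at a Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coppejans (2000) proposed regression functions of Kolmogorov's form: sums of $m=2d+1$ terms, each a function of an additive index with monotone components. If all the univariate functions have smoothness $q$, with $1\le q\le3$, they can be estimated in $L_2$ at the one-dimensional rate. This paper asks how well they can be estimated at a point. For any fixed $m$ and an unknown design density bounded below, we construct an estimator that converges uniformly on interior cubes at the rate $n^{-q/(2q+D)+\varepsilon}$ for every $\varepsilon>0$, where $D=1+(d-1)/q$. For large enough smoothness bounds, the exponent is optimal at almost every point when $m\ge2^{d-2}$. For $m=2d+1$ it is therefore optimal when $d\le5$, and for every $d$ we show that $D$ cannot be replaced by anything below $d/q$. Thus the curse of dimensionality survives at a point, with the dimension divided by about $q$. We also show that the monotonicity restriction strictly improves the minimax exponent when $q=3$ and $d\ge5$.

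KEY WORDS: Curse of Dimensionality, Kolmogorov Superposition, Minimax Rates, Monotonicity, Back-fitting.

# 1 Introduction

An economist who estimates a regression function usually wants to evaluate it. A prediction for one type of household, a counterfactual and a marginal effect all concern particular values of the regressors. A small integrated squared error gives little assurance about any of them.

Let $Y_i=f(X_i)+e_i$, $i=1,\dots,n$, with $X_i\in[0,1]^d$. If $f$ is only known to have smoothness $q$, the optimal rate is $n^{-q/(2q+d)}$ (Stone, 1982). Motivated by the superposition theorem of Kolmogorov (1957), Coppejans (2000) proposed the Lin-Supe model,
$$f(x)=\sum_{k=1}^{m}g_k\big(\lambda_{1k}\phi_k(x_1)+\dots+\lambda_{dk}\phi_k(x_d)\big),\qquad m=2d+1,\tag{1}$$
with increasing $\phi_k$. For $1\le q\le3$ he obtained the $L_2$ rate $n^{-q/(2q+1)}$. Rates in integrated loss have since been found for much more general compositions by Horowitz and Mammen (2007), Baraud and Birgé (2014) and Schmidt-Hieber (2020). See Liu, Chatzi and Lai (2025) for Kolmogorov–Arnold networks.

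We show that, over the same range of $q$, estimation at a point is governed by a different number,
$$D=1+\frac{d-1}{q}.$$
The rate $n^{-q/(2q+D)}$ is attainable up to a factor $n^\varepsilon$, uniformly on interior cubes and for any fixed $m$. No separation of the terms and no lower bound on the slopes is assumed. Under Gaussian errors and large enough smoothness bounds, no estimator has a better worst-case rate at a typical point when $m\ge2^{d-2}$. With $2d+1$ terms, the effective dimension equals $D$ for $d\le5$ and always lies between $d/q$ and $D$, two numbers less than one apart. For $q=3$, our exponent is $9/(d+20)$, against $3/7$ in $L_2$.

The result also gives a statistical reason for the monotonicity restriction, which Coppejans imposed for identification and computation. Without it, the effective dimension is at least $d/2$. This exceeds $D$ when $q=3$ and $d\ge5$.

The closest earlier work is Juditsky, Lepski and Tsybakov (2009). They study uniform estimation of a single composition $g(G(x))$ with unrestricted $G$, and give upper bounds when both smoothness indices are at most two. The quantity $1+(d-1)/\beta$, with $\beta$ the smoothness of $G$, appears in their work, as do kernels aligned with the level sets of $G$. However, if $g$ and $G$ have the same smoothness $q>1$, their rate is the unrestricted one. One-dimensional pointwise or uniform rates are available for additive models with a known link (Horowitz and Mammen, 2004) and for certain sums of functions of linear indices (Goldenshluger and Lepski, 2009).

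The new difficulty in (1) is that the terms are not observed separately. They may nearly cancel, and for $q>2$ the curvature of their level sets matters. Smoothers adapted to different terms then fail to commute. We show that a bounded number of back-fitting sweeps with suitable bandwidths nevertheless removes all of the terms to high precision.

Section 2 constructs the estimator and derives its rate. Section 3 gives the lower bounds, and Section 4 discusses consequences and limitations.

# 2 Estimator

The construction rests on a fact about back-fitting, which we prove first.

Throughout, $h$ is small and $\alpha=h^{1/M}$ for a fixed large integer $M$. Constants in $O(\cdot)$ and $\lesssim$ may depend on the fixed parameters, on $M$ and on an order of differentiation $r$, but not on $h$. A quantity is *negligible* if it is $O(h^r)$ for every $r$.

Fix an even Schwartz function $\kappa$ whose Fourier transform satisfies $0\le\hat\kappa\le1$, equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\kappa_w=w^{-1}\kappa(\cdot/w)$. All moments of $\kappa$ of positive order vanish.

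Consider vector fields on $\mathbb R^d\times\mathbb R^d$ of the form
$$\mathsf X=v\cdot\nabla_z+(\mathsf Mz)\cdot\nabla_u,\qquad\|\mathsf M\|\lesssim1,\tag{2}$$
where $v$ is a vector and $\mathsf M$ a matrix. Their flows $e^{s\mathsf X}$ are affine and preserve volume. Let $\mathfrak X_1,\dots,\mathfrak X_N$ be families, each consisting of $d$ commuting fields of this form, with $N$ fixed. Fields from different families need not commute. Define the smoothers
$$\Pi_{\mathsf X}^tF=\int\kappa_{1/t}(s)\,F\circ e^{s\mathsf X}\,ds,\qquad\Pi_i^t=\prod_{\mathsf X\in\mathfrak X_i}\Pi^t_{\mathsf X}.$$

**LEMMA 1** There are a bounded number of indices $i_l$, numbers $t_l\in[1,1/\alpha]$ and signed measures $\mu_l$ of bounded total variation with the following property. Let $E=\sum_iE_i$, where each $E_i$ is smooth, is supported in $[-1,1]^{2d}$, and satisfies
$$\|\nabla E_i\|_\infty\lesssim h^{-4},\qquad\|\mathsf X^rE_i\|_\infty\lesssim h^{-4}\quad(\mathsf X\in\mathfrak X_i,\ r\ge0).$$
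Then
$$E(0)=\sum_l\int\Pi_{i_l}^{t_l}E\,d\mu_l+O(1).$$

**Proof** On $L_2$, the operator $-i\mathsf X$ is self-adjoint and $\Pi^t_{\mathsf X}=\hat\kappa(-i\mathsf X/t)$. The commutator of two fields $\mathsf X,\mathsf Y$ is $c\cdot\nabla_u$ for a constant vector $c$. After a Fourier transform in $u$, with dual variable $\xi$, it is multiplication by $i\omega$, where $\omega=\xi\cdot c$. Conjugating $\mathsf X$ by the flow $e^{s\mathsf Y}$ therefore adds $\pm is\omega$ to it.

*Step 1: a gap.* Let $I-1$ be the number of pairs of fields, and put $\theta=\alpha^{1/(3I+1)}$. For each pair, write the identity as the sum of the multipliers
$$\hat\kappa(\omega),\qquad\hat\kappa(\theta^k\omega)-\hat\kappa(\theta^{k-1}\omega)\quad(1\le k\le6I+5),\qquad1-\hat\kappa(\theta^{6I+5}\omega).$$
Multiplying over the pairs expresses the identity as a bounded sum of operators $\mathsf B$. Each is convolution in $u$ with a measure of bounded total variation, so it commutes with all the flows.

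Fix $\mathsf B$. On its spectral support, the value $|\omega|$ for a given pair is confined to an interval that meets at most one of the intervals $(\theta^{-6k},\theta^{-6k-4})$, $k=1,\dots,I$. Some $k$ is missed by every pair. With $\tau=\theta^{-3k}$, each pair then satisfies one of
$$|\omega|\le\tau^2,\qquad|\omega|\ge\tau^2\theta^{-4}\tag{3}$$
throughout that support. Until the end of Step 2, all functions have their spectrum there.

*Step 2: the sweeps.* Choose a fixed $J$ with $\theta^J\le h^{4d+4}$, and put $S=JN$ and $t_s=\tau\theta^{-s/S}$. Thus $1\le t_s\le\tau/\theta\le1/\alpha$ for $0\le s\le S$. Let $j(s)$ cycle through $1,\dots,N$, and put $T_s=1-\Pi_{j(s)}^{t_s}$.

Call $F$ *$i$-regular of size $a$ at time $s$* if $\|\mathsf X^rF\|_2\lesssim at_s^r$ for all $r\ge0$ and all $\mathsf X\in\mathfrak X_i$. At time zero, $\mathsf BE_i$ is $i$-regular of size $h^{-4}$.

Suppose $F$ is $i$-regular of size $a$ at time $s-1$, where $a$ is a fixed power of $h$. Write $j=j(s)$ and $t=t_s$. By the spectral theorem,
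$$\|F-\Pi^t_{\mathsf X}F\|_2\lesssim a(t_{s-1}/t)^r\qquad(\mathsf X\in\mathfrak X_i)\tag{4}$$
for every $r$, so this difference is negligible. There are three cases.

(a) If $j=i$, then $T_sF$ is negligible by (4).

(b) Suppose $j\ne i$, and every pair $\mathsf X\in\mathfrak X_i$, $\mathsf Y\in\mathfrak X_j$ has $|\omega|\le\tau^2$. The conjugation rule gives
$$\|\mathsf X^r\Pi_{\mathsf Y}^tF\|_2\lesssim a\int|\kappa_{1/t}(s')|\,(t+|s'|\tau^2)^r\,ds'\lesssim at^r.$$
Applying this to each $\mathsf Y$ in turn shows that $T_sF$ is $i$-regular of size $a$ at time $s$.

(c) Otherwise some such pair has $|\omega|\ge\tau^2\theta^{-4}$. Fix $\xi$, and let $\mathsf P$ be the spectral projection of $-i\mathsf X$ onto $[-t,t]$. The flow $e^{s'\mathsf Y}$ moves the range of $\mathsf P$ to an orthogonal subspace when $|s'\omega|>2t$. The operator $(\Pi^t_{\mathsf Y})^2$ averages this flow against a function bounded by $O(t)$. Hence
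$$\|\Pi^t_{\mathsf Y}\mathsf P\|^2=\|\mathsf P(\Pi^t_{\mathsf Y})^2\mathsf P\|\lesssim t^2/|\omega|\le\theta^2.$$
Together with (4), this gives $\|\Pi_j^tF\|_2\lesssim\theta a$. The function $\Pi_j^tF$ has spectrum in $[-t,t]$ for each field of $\mathfrak X_j$, so it is $j$-regular of size $\theta a$ at time $s$. Thus $T_sF$ is the sum of $F$ and a regular function of size $\theta a$.

A sweep of $N$ steps therefore removes every piece present at its start. Apart from a negligible error, it leaves a bounded number of regular pieces whose size is smaller by the factor $\theta$. After $J$ sweeps,
$$\|T_S\cdots T_1\mathsf BE\|_2\lesssim h^{4d}.$$

*Step 3: evaluation.* The flow $e^{s\mathsf X}$ has Lipschitz constant $O(1+|s|)$. So the function just estimated has gradient $O(h^{-4})$. On $\mathbb R^{2d}$ we have $\|F\|_\infty^{d+1}\lesssim\|F\|_2\|\nabla F\|_\infty^d$, and hence that function is uniformly $O(1)$. Finally,
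$$\mathsf B(1-T_S\cdots T_1)=\sum_{s=1}^S\mathsf BT_S\cdots T_{s+1}\Pi_{j(s)}^{t_s}.$$
Evaluating $\mathsf BT_S\cdots T_{s+1}F$ at zero amounts to integrating $F$ against a measure of bounded total variation. Summing over $\mathsf B$ completes the proof. □

The operators $T_s$ are the residual maps of back-fitting (Buja, Hastie and Tibshirani, 1989). The idea of adding variables to obtain a nilpotent system of fields, which we use below, comes from Rothschild and Stein (1976).

We now define the model. Let $\ell=\lceil q\rceil-1$. Write $\|g\|_q$ for the largest of the suprema of $|g|,\dots,|g^{(\ell)}|$ and the Hölder constant of $g^{(\ell)}$ with exponent $q-\ell$.

**DEFINITION 1** Let $d\ge2$, $m\ge1$, $1\le q\le3$ and $L>0$. The class $\mathcal K_m$ consists of the functions
$$f(x)=\sum_{k=1}^mg_k\Big(\sum_{j=1}^d\phi_{jk}(x_j)\Big),\qquad x\in[0,1]^d,$$
where $\|g_k\|_q\le L$ on $\mathbb R$, $\|\phi_{jk}\|_q\le L$ on $[0,1]$, and each $\phi_{jk}$ is non-decreasing.

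The subclass $\mathcal F_m$ consists of the functions (1) in which $g_k$ and $\phi_k$ are infinitely differentiable with norms at most $L$, and
$$\phi_k(0)=0,\qquad\phi_k(1)=1,\qquad\phi_k'>0,\qquad\lambda_{jk}\ge0,\qquad\textstyle\sum_j\lambda_{jk}=1.$$

Up to the choice of constants, Coppejans' class lies between $\mathcal F_{2d+1}$ and $\mathcal K_{2d+1}$. We prove the upper bound for the larger class and the lower bounds for the smaller one.

Fix $0<\delta<\frac12$, and put
$$R=h^{1/q},\qquad\Lambda=R/h.$$
The *type* of a representation at $x\in[\delta,1-\delta]^d$ is the array of integers
$$A_{jk}=\lfloor\phi_{jk}'(x_j)R/h\rfloor,\qquad B_{jk}=\lfloor\phi_{jk}''(x_j)R^2/(2h)\rfloor,$$
where $A_{jk}=0$ if $q=1$, and $B_{jk}=0$ if $q\le2$. Monotonicity enters through the following form of Glaeser's (1963) inequality.

**LEMMA 2** Every type satisfies $0\le A_{jk}\le L\Lambda$ and $B_{jk}^2\lesssim1+A_{jk}$.

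**Proof** Only the last bound for $q>2$ needs proof. Let $a$ and $b$ be the values before rounding. The function $z\mapsto h^{-1}\phi_{jk}(x_j+Rz)$ has a non-negative derivative, which differs from $a+2bz$ by at most $L|z|^{q-1}$. Therefore
$$2|b|z\le a+L(1+z^2),\qquad0\le z\le\delta/R.$$
Since $q\le3$, we have $1+a\le(1+L)R^{-2}$. We may thus take $z=\delta\sqrt{(1+a)/(1+L)}$. □

The next result says that one kernel serves all functions of a given type.

**THEOREM 1** Let $\varepsilon>0$, and let $h$ be sufficiently small. For each $x\in[\delta,1-\delta]^d$ and each type, there is a function $K$ on $[0,1]^d$ with
$$\|K\|_1\lesssim1,\qquad\|K\|_\infty\lesssim h^{-D-\varepsilon},$$
such that
$$\Big|f(x)-\int Kf\Big|\lesssim h^{q-\varepsilon}$$
for every $f\in\mathcal K_m$ having a representation of that type at $x$. The constants do not depend on $x$ or on the type.

**Proof** Put $F(z)=h^{-q}f(x+Rz)$. We will find $\tilde K$, supported in $[-1,1]^d$, with
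$$\|\tilde K\|_1\lesssim1,\qquad\|\tilde K\|_\infty\lesssim\alpha^{-3d}\Lambda,\qquad\Big|F(0)-\int\tilde KF\Big|\lesssim\alpha^{-9}.\tag{5}$$
Since $R^{-d}\Lambda=h^{-D}$, rescaling and taking $M$ large then proves the theorem. Let $\chi$ be a product of smooth univariate cutoffs, supported in $[-1,1]^d$, with $0\le\chi\le1$ and $\chi(0)=1$.

*Step 1: expansion.* Suppress the index $k$. Each term of $F$ has the form
$$\gamma\Big(P(z)+\sum_j\rho_j(z_j)\Big),\qquad P(z)=A\cdot z+Q(z),\qquad Q(z)=\sum_jB_jz_j^2.$$
Here $\|\rho_j\|_q\lesssim1$ on $[-2,2]$, the derivative $\gamma^{(\ell)}$ has Hölder constant at most $L$, and $\|\gamma^{(r)}\|_\infty\le Lh^{r-q}$ for $r\le\ell$. Multiplying by a cutoff, we may assume $\|\rho_j\|_q\lesssim1$ on $\mathbb R$ without changing anything on $[-1,1]$. By Taylor's theorem, the term equals
$$\sum_{r=0}^{\ell}\frac{\gamma^{(r)}(P(z))}{r!}\Big(\sum_j\rho_j(z_j)\Big)^r+O(1).\tag{6}$$

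For $H\in\{1,\alpha^{-1},\dots,h^{-1}\}$, put $\gamma_H=(\kappa_H-\kappa_{H/\alpha})*\gamma$, omitting the second kernel when $H=h^{-1}$. For $w\in\{1,\alpha,\dots,h\}$, put $\rho_{j,w}=(\kappa_w-\kappa_{w/\alpha})*\rho_j$, omitting the second kernel when $w=1$. The vanishing moments of $\kappa$ give, for $r\le\ell$,
$$\gamma^{(r)}=\sum_H\gamma_H^{(r)}+O(1),\qquad\|\gamma_H^{(r)}\|_\infty\lesssim(H/\alpha)^{q-r},$$
$$\rho_j=\sum_w\rho_{j,w}+O(h^q),\qquad\|\rho_{j,w}\|_\infty\lesssim\min\{1,(w/\alpha)^q\}.$$

Substitute these sums in (6), at a further cost $O(1)$, and multiply out. Since $r\le2$, a product containing $r$ of the functions $\rho_{j,w}$ is $O(\alpha^{-9}H^{q-r}W^q)$, where $W$ is the product of their widths. Discard it if $H^{q-r}W^q\le1$. Otherwise let $w_j$ be the smallest width among its factors in coordinate $j$, with $w_j=1$ if there is none. Absorbing $\chi$, we obtain
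$$\chi F=\sum_{i=1}^NF_i+O(\alpha^{-9}),\qquad F_i(z)=G(P(z))\prod_j\beta_j(z_j).\tag{7}$$

The number $N$ is bounded. The parameters $(P,H,w_1,\dots,w_d)$ of the pieces depend only on the type. Each $\beta_j$ is supported in $[-1,1]$. By Bernstein's inequality and the rule for discarding,
$$|G^{(r)}|\lesssim h^{-3}H^{-r},\qquad|\beta_j^{(r)}|\lesssim w_j^{-r},\qquad\prod_jw_j\ge H^{-(1-1/q)}.\tag{8}$$
If $H<h^{-1}$, the spectrum of $G$ avoids $(-\alpha/2H,\alpha/2H)$. In that case $G$ has an $r$-fold primitive of size $O(h^{-3}(H/\alpha)^r)$ for every $r$.

*Step 2: frequency bands.* By (8) and Lemma 2, each differentiation of $F_i$ in $z_j$ costs a factor $O(A_j/H+1/w_j)$, which is $O(h^{-1})$.

For $\nu\in\{1,\alpha^{-1},\dots,h^{-2}\}^d$, let $\Delta_\nu$ be convolution in each coordinate $j$ with $\kappa_{1/\nu_j}-\kappa_{1/(\alpha\nu_j)}$, omitting the second kernel when $\nu_j=1$. Then $\sum_\nu\Delta_\nu F_i$ differs negligibly from $F_i$.

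We claim that $\Delta_\nu F_i$ is negligible unless, for every $j$,
$$\nu_j\le\alpha^{-2}\Big(\frac{A_j}H+\frac1{w_j}\Big),\qquad\frac{A_j}H\le\alpha^{-2}\max\Big(\nu_j,\frac1{w_j}\Big).\tag{9}$$
If the first inequality fails, the kernel in coordinate $j$ annihilates polynomials, and each order of Taylor expansion gains a factor $\alpha$.

If the second fails, then $A_j>\alpha^{-2}H$. So $H<h^{-1}$, and Lemma 2 gives $\partial_jP\ge A_j/2$ on the cube. Integrate by parts in coordinate $j$, using the primitives of $G$. Each integration gains a factor of order $(H/\alpha)\max(\nu_j,1/w_j)/A_j\le\alpha$. This proves the claim.

Fix $\nu$, and retain only the pieces that satisfy (9).

*Step 3: lifting.* Put $U_j=\nu_j^{-1/2}$. For a bounded function $F'$, define
$$E[F'](z,u)=\chi(z)\,\chi(u_1/U_1,\dots,u_d/U_d)\,(\Delta_\nu F')(z+u).$$
Then $E[F'](0)=\Delta_\nu F'(0)$. For each retained piece we construct commuting fields $\mathsf X_{v_1},\dots,\mathsf X_{v_d}$ of the form (2) with
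$$|\det(v_1,\dots,v_d)|\gtrsim\Lambda^{-1},\qquad\|\mathsf X_{v_j}^rE[F_i]\|_\infty\lesssim h^{-3}\alpha^{-2r}.\tag{10}$$
Write $\mathbf e_j$ for the coordinate vectors, and let $*$ be an index maximizing $A_jw_j$.

If $A_*w_*\le H/\alpha$, take $v_j=w_j\mathbf e_j$ and $\math X_{v}=v\cdot\nabla_z$. Each differentiation costs $O(1/\alpha)$. By (8), the determinant is at least $h^{1-1/q}=\Lambda^{-1}$.

If $A_*w_*>H/\alpha$, take
$$v_j=w_j\Big(\mathbf e_j-\frac{A_j}{A_*}\mathbf e_*\Big)\ \ (j\ne*),\qquad v_*=\frac H{A_*}\mathbf e_*,\qquad\mathsf X_v=v\cdot\nabla_z-\frac{v\cdot\nabla Q(z)}{A_*}\,\partial_{u_*}.$$
These fields commute, because they are translations in the coordinates $(z,\,u+\mathbf e_*Q(z)/A_*)$. By (8), the determinant is at least $(H/A_*)H^{-1}\ge1/(L\Lambda)$.

To bound the derivatives, let $v$ be one of the $v_j$. Its $l$th coordinate is at most $w_l$ in absolute value, and $|A\cdot v|\le H$. The flow is
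$$(z,u)\mapsto\big(z+sv,\ u-\sigma(s)\mathbf e_*\big),\qquad\sigma(s)=\frac{Q(z+sv)-Q(z)}{A_*}.$$
Lemma 2 gives $|B_l|w_l\lesssim\sqrt{A_*w_*}$ for all $l$. So for $z\in[-1,1]^d$, both derivatives of the quadratic $\sigma$ at zero are $O(\sqrt{w_*/A_*})$. Write $\dot\sigma$ for either of them. We have $A_*w_*\ge1$, and the first part of (9) gives $\nu_*\le2\alpha^{-2}A_*$. Hence
$$|\dot\sigma|\lesssim w_*,\qquad|B_*\dot\sigma|\lesssim1,\qquad|\dot\sigma|\lesssim U_*/\alpha.\tag{11}$$
Lemma 2 and the second part of (9) give
$$|B_l|w_lU_l\lesssim H/\alpha\qquad\text{for all }l.\tag{12}$$

Let $y$ be the variable of integration in $\Delta_\nu$. Put $p=u-y$ and $\Upsilon=1+\max_l|\nu_ly_l|$. On the support of the cutoffs, $|p_l|\le U_l\Upsilon$. The argument of $G$ is
$$P(z+p)=\big[A\cdot z+Q(z)+A\cdot p\big]+2\sum_lB_lz_lp_l+Q(p).$$
Along the flow, the bracket changes by exactly $sA\cdot v$. By (11) and (12), all $s$-derivatives of positive order of the other terms are $O(H\Upsilon/\alpha)$ at $s=0$.

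The derivatives of the argument of $\beta_l$ are $O(w_l)$, and those of the arguments of the cutoffs are $O(1/\alpha)$. By (8), the $r$th derivative of the integrand is thus $O(h^{-3}(\Upsilon/\alpha)^r)$. The integral of $\Upsilon^r$ against the absolute value of the kernel of $\Delta_\nu$ is $O(\alpha^{-r})$. This proves (10).

*Step 4: the kernel.* Apply Lemma 1 to the families $\mathfrak X_i=\{\alpha^2\mathsf X_{v_j}\}_{j=1}^d$ and the functions $E_i=E[F_i]$ of the retained pieces. Their gradients are $O(h^{-4})$, so its hypotheses hold. It supplies a linear functional
$$\mathcal L_\nu(F')=\sum_l\int\Pi_{i_l}^{t_l}E[F']\,d\mu_l,$$
depending only on the type. Because the pieces that were not retained contribute negligibly,
$$\mathcal L_\nu\Big(\sum_{i=1}^NF_i\Big)=\sum_{i=1}^N\Delta_\nu F_i(0)+O(1).\tag{13}$$
Clearly $|\mathcal L_\nu(F')|\lesssim\|F'\|_\infty$. We show next that
$$|\mathcal L_\nu(F')|\lesssim\alpha^{-3d}\Lambda\|F'\|_1.\tag{14}$$

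The smoother $\Pi_i^t$ averages over a displacement $\zeta$ of $z$. By (10) and $t\le1/\alpha$, the signed density of $\zeta$ is $O(\alpha^{-3d}\Lambda)$. The function $\Delta_\nu F'$ is then evaluated at $z+u+\zeta$ in the first case of Step 3, and at
$$z+u+\zeta-\mathbf e_*\,\frac{Q(z+\zeta)-Q(z)}{A_*}$$
in the second.

The cutoff restricts $z+\zeta$ to $[-1,1]^d$. In the second case, $|B_*|/A_*\lesssim A_*^{-1/2}\le\alpha^{1/2}$. So on that cube the evaluation point is an injective function of $\zeta$ with Jacobian at least $\frac12$. It follows that
$$\|\Pi_i^tE[F']\|_\infty\lesssim\alpha^{-3d}\Lambda\|\Delta_\nu F'\|_1,$$
which gives (14).

Thus $\mathcal L_\nu$ is integration against a function $K_\nu$ obeying the two norm bounds in (5). Put $\tilde K=\chi\sum_\nu K_\nu$. The last bound in (5) follows from (7), (13) and Step 2. □

The kernel has effective volume about $h^D=h\cdot R^{d-1}$. This is the volume of a slab of thickness $h$ along a level set of an index, extending a distance $R$ in the other directions. The restriction $q\le3$ was used in Lemma 2, and through it in (11) and (12).

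It remains to deal with the unknown type and the unknown design.

**ASSUMPTION 1** The pairs $(X_i,e_i)$ are iid, and $Y_i=f(X_i)+e_i$. The regressors have a density $\pi\ge\pi_0>0$ on $[0,1]^d$. The errors satisfy $E[e_i|X_i]=0$ and $E[\exp(e_i^2/C_e)|X_i]\le2$ for a constant $C_e$.

**DEFINITION 2** Put $h=n^{-1/(2q+D)}$, and take a grid of mesh $h^q$ in $[\delta,1-\delta]^d$. For each grid point $x$ and each type $\mathsf t$ that occurs there in $\mathcal K_{2m}$, let $\mathcal U(x,\mathsf t)$ be the members of $\mathcal K_{2m}$ having a representation of that type. Choose weights $W=W(x,\mathsf t)\in\mathbb R^n$ that minimize, to within $h^q$,
$$\mathcal R_{x,\mathsf t}(W)=\|W\|_2+\sup_{u\in\mathcal U(x,\mathsf t)}\Big|u(x)-\sum_iW_iu(X_i)\Big|.$$
The estimator $\hat f_n$ is a member of $\mathcal K_m$ that minimizes, to within $h^q$,
$$\mathcal T(f')=\max_{x,\mathsf t}\Big|\sum_iW_i(x,\mathsf t)\,\big[Y_i-f'(X_i)\big]\Big|.$$
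Both choices are made from countable dense sets, which ensures measurability.

Weights that balance variance and worst-case bias are as in Donoho (1994) and Armstrong and Kolesár (2018). Fitting many linear statistics at once is as in Nemirovski (2000). The density $\pi$ is not used.

**THEOREM 2** Under Assumption 1, with $\mathcal K_m$ as in Definition 1, for every $\varepsilon>0$,
$$\sup_{f\in\mathcal K_m}E\sup_{x\in[\delta,1-\delta]^d}|\hat f_n(x)-f(x)|=O\big(n^{-q/(2q+D)+\varepsilon}\big).$$

**Proof** We may assume $\varepsilon<1$. Fix $(x,\mathsf t)$, let $K$ be the kernel of Theorem 1 for $\mathcal K_{2m}$, and consider the weights
$$W_i^0=\frac{K(X_i)}{n\pi(X_i)}.$$
Since $nh^{2q+D}=1$, we have $\max_i|W_i^0|\lesssim h^{2q-\varepsilon}$. The sum $\sum_i|W_i^0|$ has independent, uniformly bounded terms and mean $\|K\|_1\lesssim1$, so all its moments are bounded. Hence
$$(E\|W^0\|_2^r)^{1/r}\lesssim h^{q-\varepsilon}\qquad\text{for every }r.$$

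The mean of $\sum_iW_i^0u(X_i)$ is $\int Ku$. The class $\mathcal K_{2m}$ is built from a fixed number of univariate Lipschitz functions. Its entropy in the supremum norm at radius $\eta$ is therefore $O(1/\eta)$, and its entropy integral is finite. Symmetrization and chaining (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3) give
$$E\sup_{u\in\mathcal K_{2m}}\Big|\sum_iW_i^0u(X_i)-\int Ku\Big|^r\lesssim E\|W^0\|_2^r.$$
By Theorem 1, the weights of Definition 2 thus satisfy $(E\,\mathcal R_{x,\mathsf t}(W)^r)^{1/r}\lesssim h^{q-\varepsilon}$.

By Lemma 2, the number of pairs $(x,\mathsf t)$ is at most a fixed power of $1/h$. Taking $r$ large gives
$$E\max_{x,\mathsf t}\mathcal R_{x,\mathsf t}(W)\lesssim h^{q-2\varepsilon}.$$
The weights depend only on the regressors. The sub-Gaussian maximal inequality therefore gives $E\,\mathcal T(f)\lesssim\sqrt{\log n}\,h^{q-2\varepsilon}$.

Now $u=\hat f_n-f$ belongs to $\mathcal K_{2m}$, and so has some type $\mathsf t$ at each grid point $x$. Consequently,
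$$|u(x)|\le\mathcal R_{x,\mathsf t}(W)+\mathcal T(\hat f_n)+\mathcal T(f)\le\mathcal R_{x,\mathsf t}(W)+2\mathcal T(f)+h^q.$$
Since $u$ has a bounded Lipschitz constant, passing from the grid to the cube costs $O(h^q)$. As $\varepsilon$ is arbitrary, the theorem follows. □

# 3 Least Favorable Models

The bounds in this section apply to every estimator, including the Lin-Supe sieve. Let the regressors be uniform and the errors standard normal and independent of them. Fix an interior point $x^\circ$ with distinct coordinates.

Say that a class $\mathcal G$ has *effective dimension at least $D'$* if, for some $c>0$ and all large $n$,
$$\inf_{\tilde f_n}\sup_{f\in\mathcal G}E|\tilde f_n(x^\circ)-f(x^\circ)|\ge c\,n^{-q/(2q+D')}.$$

**THEOREM 3** Let $d\ge2$ and $1\le q\le3$. For $L$ sufficiently large, depending on $d$, $q$ and $x^\circ$, the following hold.

1. If $m\ge2^{d-2}$, then $\mathcal F_m$ has effective dimension at least $D$. This remains true under the restriction $\phi_k'\ge\frac12$.
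2. If $2m\ge d+1$, then $\mathcal F_m$ has effective dimension at least $d/q$.
3. If $r$ is an integer with $1\le r\le d$ and $r(r+2)\le2m$, then $\mathcal F_m$, restricted by $\phi_k'\ge\frac12$, has effective dimension at least $qr/(q^2+\frac12)$.
4. If the condition $\phi_k'>0$ is dropped, then $\mathcal F_m$ has effective dimension at least $d/2$ for every $m$.

**Proof** A signed sum $u$ of at most $2m$ admissible terms is the difference of two members of the class. The Kullback–Leibler divergence between the corresponding sample distributions is $n\|u\|_2^2/2$. By the two-point method (Tsybakov, 2009, Chapter 2), it suffices to construct, for all small $a$, such a sum with
$$|u(x^\circ)|\gtrsim a,\qquad\|u\|_2^2\lesssim a^{2+D'/q}.\tag{15}$$

Let $b$ be smooth and supported in $[-\frac12,\frac12]$, with $0\le b\le1=b(0)$. Take all $\lambda_{jk}=1/d$, and put
$$R=h^{1/q},\qquad s_0=\frac1d\sum_jx_j^\circ,\qquad b_j(t)=b\Big(\frac{t-x_j^\circ}R\Big),\qquad V=\sum_jb_j.$$
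For small $h$, the $b_j$ have disjoint supports inside $(0,1)$. The functions $hb_j$ and $h^qb(\cdot/h)$ have bounded $\|\cdot\|_q$ norms. Below, $c$ and then $c'$ are small constants.

*Model 1.* For $S\subseteq\{1,\dots,d-1\}$, put
$$\phi_S(t)=t+ch\sum_{j\in S}b_j(t),\qquad g(s)=c'h^q\,b\Big(\frac{d(s-s_0)}{ch}\Big),$$
and
$$u(x)=\sum_S(-1)^{|S|}g\Big(\frac1d\sum_i\phi_S(x_i)\Big).$$
There are $2^{d-1}$ terms, and $\phi_S'\ge\frac12$. Only $S=\emptyset$ contributes at $x^\circ$, so $u(x^\circ)=c'h^q$.

If some $b_j$ with $j<d$ vanishes at all coordinates of $x$, the terms cancel in pairs. They all vanish unless $\sum_i(x_i-x_i^\circ)=O(h)$. So on the support of $u$, there are $d-1$ coordinates confined to intervals of length $R$, and these confine the last to an interval of length $O(h)$. The support has volume $O(hR^{d-1})=O(h^D)$, and (15) holds with $a=h^q$ and $D'=D$.

*Model 2.* Let $\bar\phi$ be smooth and non-decreasing, with $\bar\phi(0)=0$ and $\bar\phi=1$ on $[\frac12\min_jx_j^\circ,1]$. Let $\Gamma$ be smooth and non-decreasing, zero on $(-\infty,-1]$ and constant on $[1,\infty)$, with $\Gamma'\ge d|b'|$. Put $\psi(t)=t+\sum_j\Gamma((t-x_j^\circ)/R)$. For $k=0,\dots,d$, define
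$$\phi_k=(1-h\psi(1))\,\bar\phi+h\psi+h\log(1+kV).$$
Then $\phi_k(0)=0$, $\phi_k(1)=1$ and $\phi_k'\ge h$, and the norms $\|\phi_k\|_q$ are bounded.

For $s\le1$ put
$$g_k(s)=c'(-1)^{d-k}\binom dk h^qe^{d(s-1)/h},$$
and extend $g_k$ to $s>1$ with a cutoff at scale $h$. The $d$th difference in $k$ of $\prod_j(1+kV(x_j))$ is $d!\prod_jV(x_j)$. Hence the sum of the $d+1$ terms is
$$u(x)=c'\,d!\,h^q\exp\Big(\sum_j\frac{\phi_0(x_j)-1}h\Big)\prod_jV(x_j).$$
The exponential is at most one everywhere, and at least $e^{-d\psi(1)}$ at $x^\circ$, where $\psi(1)$ does not depend on $h$. The support has volume $O(R^d)$. So (15) holds with $a=h^q$ and $D'=d/q$. This extraction of a product by interpolation is due to Ben-Or; see Nisan and Wigderson (1997).

*Model 3.* Put $\vartheta=R^{1/(2r)}$, and let $\zeta_1,\dots,\zeta_{2m}$ be the roots of unity of order $2m$. Define
$$\phi_k(t)=t+2h\arg\big(1+\vartheta V(t)\zeta_k\big),\qquad g_k(s)=c'h^q\operatorname{Re}\big(\zeta_k^{-r}e^{id(s-s_0)/h}\big).$$
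For small $h$, $\phi_k'\ge\frac12$. The sum of the terms is
$$u(x)=c'h^q\operatorname{Re}\Big[e^{i\sum_j(x_j-x_j^\circ)/h}\sum_k\zeta_k^{-r}\Theta_x(\zeta_k)\Big],\qquad\Theta_x(\zeta)=\prod_j\frac{1+\vartheta V(x_j)\zeta}{1+\vartheta V(x_j)/\zeta}.$$

Let $c_p(x)$ be the Laurent coefficients of $\Theta_x$ on the unit circle. Cauchy's estimates on the circles of radii $2\vartheta$ and $1/(2\vartheta)$ give $c_p=O((2\vartheta)^{|p|})$. So the sum over $k$ equals $2m\,c_r(x)+O(\vartheta^{2m-r})$.

The denominator of $\Theta_x$ contributes only non-positive powers of $\zeta$. Therefore $c_r(x)=0$ unless at least $r$ of the $V(x_j)$ are non-zero, which happens on a set of volume $O(R^r)$. Also $c_r(x^\circ)=\binom dr\vartheta^r+O(\vartheta^{r+2})$.

With $a=h^q\vartheta^r=R^{q^2+1/2}$, we obtain $|u(x^\circ)|\gtrsim a$ and
$$\|u\|_2^2\lesssim a^2\big(R^r+\vartheta^{2(2m-2r)}\big)\lesssim a^2R^r,$$
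where the last step uses $2m-2r\ge r^2$. This is (15) with $D'=qr/(q^2+\frac12)$.

*Model 4.* Use a single term, with
$$\phi(t)=t\prod_j\frac{(t-x_j^\circ)^2}{(1-x_j^\circ)^2},\qquad g(s)=c'h^qb(ds/h).$$
Then $u(x^\circ)=c'h^q$. Since $\phi\ge0$, the support of $u$ requires $\phi(x_j)\le h$ for every $j$, and so has volume $O(h^{d/2})$. This is (15) with $a=h^q$ and $D'=d/2$. □

The condition $2d+1\ge2^{d-2}$ holds exactly when $d\le5$, which covers all the dimensions in Coppejans' simulations. Model 2 uses inner functions that are nearly flat, as his class permits. Model 3 shows that flatness is not the only cause of the curse. With $m=2d+1$ and slopes of at least one half, the effective dimension still grows at least like $\sqrt d$. Table 1 collects the exponents for $q=3$.

**Table 1: Exponents $\beta$ in the rate $n^{-\beta}$, for $q=3$ and $m=2d+1$**

| $d$ | Lin-Supe, $L_2$ | Lin-Supe, at a point | At a point, without monotonicity | Unrestricted |
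|---|---|---|---|---|
| 2 | 0.429 | 0.409 | at most 0.409 | 0.375 |
| 3 | 0.429 | 0.391 | at most 0.391 | 0.333 |
| 5 | 0.429 | 0.360 | at most 0.353 | 0.273 |
| 10 | 0.429 | 0.300 to 0.321 | at most 0.273 | 0.188 |
| 20 | 0.429 | 0.225 to 0.237 | at most 0.188 | 0.115 |

Note: The two pointwise columns follow from Theorems 2 and 3. Upper bounds on the risk hold up to a factor $n^\varepsilon$. The last column is Stone's exponent $3/(6+d)$.

# 4 Conclusion

For smoothness $1\le q\le3$, Kolmogorov's form removes the dimension from the $L_2$ rate, but at an interior point it only divides the dimension by about $q$. Monotonicity, which leaves the $L_2$ exponent unchanged, is needed for the full reduction when $q=3$ and $d\ge5$.

Two further consequences follow. First, if the constants in Definition 1 and Assumption 1 are known, Theorem 2 and Markov's inequality give a confidence band on the interior cube of width $O(n^{-q/(2q+D)+\varepsilon})$. Its coverage tends to one uniformly over $\mathcal K_m$. Second, $\hat f_n-f$ has bounded smoothness of order $q$. For $q>1$, the interpolation inequality between Hölder norms therefore shows that the gradient of $\hat f_n$ estimates the marginal effects uniformly on that cube at the rate $n^{-(q-1)/(2q+D)+\varepsilon}$.

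The restriction to the interior cannot be dropped. The single term $c'h^qb(\sum_jx_j/h)$ has height $c'h^q$ at the origin and support of volume $O(h^d)$. By (15), the effective dimension at that corner is the full $d$.

Several questions remain open. We have not removed the factor $n^\varepsilon$. For $m=2d+1$ and $d\ge6$, a gap of $1-1/q$ in the effective dimension remains. The upper bound does not cover $q>3$, where higher commutators would enter Lemma 1. Finally, the estimator of Definition 2 is a theoretical device. We do not know whether a computationally efficient procedure, or the least squares spline estimator, attains the same rate.
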